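# Necessary and Sufficient Conditions for Robustly Safe Switching among Dynamical Movement Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that composes dynamical movement primitives must limit how often it switches among them. Veer and Poulakakis gave a sufficient average dwell-time condition for safety under small disturbances, using one Lyapunov function per primitive. We weaken their hypotheses until they are also necessary. For finitely many continuous maps, a compact safe set, and a compact initial set in its interior, robust safety is equivalent to three conditions on one function per primitive. These functions involve no timer, and nothing is lost in the average dwell time, the chatter bound, or the supremal additive disturbance. A variant that uses only unperturbed transitions is exact at every irrational average dwell time. For each chatter bound it misses at most one value, and every rational number greater than one occurs as such an exception. For locally Lipschitz continuous-time primitives and chatter bounds of at least one, there is no exception. We also show that the earlier condition can overestimate the required dwell time by an arbitrarily large factor, whichever Lyapunov functions are used.

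## I. Introduction

Many robots build their motions from a finite library of stabilized behaviors. A biped, for example, may steer by alternating among walking gaits, each represented by an attracting fixed point of a Poincaré map. Since these fixed points differ, every switch starts a new transient. Frequent switching, together with external forces, can then drive the state out of the region where the controllers work. A planner needs to know how often it may switch.

Veer and Poulakakis [1, Theorem 1] answer this question with an average dwell-time constraint [2], specified by a chatter bound $N_0$ and an average dwell time $N_{\rm a}$. Their test uses one local Lyapunov function for each unperturbed primitive, and it guarantees safety under all sufficiently small disturbances. It localizes the global results of [3], and the same type of test underlies the reactive planner of [4]. Other work on switching among distinct equilibria gives trapping regions under a dwell time [5], robust stability of limit sets under slow switching [6], and sum-of-squares (SoS) tests for boundedness [7]. These conditions are sufficient only. When the test of [1] fails, one cannot tell whether the switching is unsafe, the Lyapunov functions were poorly chosen, or the test is too restrictive.

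Converse results exist for neighboring problems. For a common equilibrium, stability under a dwell time is characterized by inequalities that involve the flow maps [8]. The converse theorem closest to ours is that of Della Rossa and Tanwani [9]. They show that the classical multiple Lyapunov inequalities characterize a global estimate which implies stability for *all* chatter bounds. Safety in a given set generally depends on the chatter bound, so their theorem does not characterize it.

Converse barrier theorems [10]–[12] and invariant multi-sets [13] do address safety. To use them under an average dwell time, one appends a timer [14] or an automaton to the state, and the certificate then depends on this extra variable. They do not say whether one function of the physical state per primitive is enough.

In this paper we show that it is, for finite libraries, compact safe sets, and compact initial sets in their interior.

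- Theorem 1 characterizes robust safety for every prescribed pair $(N_0,N_{\rm a})$. Its sufficiency part contains [1, Theorem 1] and removes the disturbance-dependent enlargement of the trapping set (Corollary 1).
- Theorem 2 determines exactly what can be certified when, as in [1], decay is checked only along unperturbed transitions. If the primitives have local quadratic Lyapunov functions and the safe set lies in all their basins of attraction, polynomial Lyapunov functions suffice.
- Theorem 3 gives the continuous-time counterpart.

The converse statements are existence results. We do not bound the degrees of the polynomials or the cost of finding them.

## II. Overview: Switching as a Budget

An average dwell-time constraint can be viewed as a debt carried by the planner. Each switch adds one unit, each time step repays $1/N_{\rm a}$, and the debt may never exceed $N_0$. Suppose that a Lyapunov function grows by at most a factor $\mu$ at a switch and shrinks by the factor $\mu^{-1/N_{\rm a}}$ at each step. After normalization, its logarithm to base $\mu$ is then bounded by the debt. This is the familiar mechanism behind the sufficient conditions.

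For necessity we reverse the argument. To each state and primitive we assign, roughly, $\mu$ raised to the least debt with which that state can be reached. The timer is thereby stored in the *value* of the function instead of being one of its arguments. Charging a price for small displacements of the state makes the function Lipschitz.

This construction needs some slack in the switching constraint. A combinatorial argument shows that robustness to disturbances always provides slack in $N_0$. It also provides slack in $N_{\rm a}$ when $N_{\rm a}$ is irrational, but it need not when $N_{\rm a}$ is rational.

## III. Safe Switching under Disturbances

### A. Library of Motion Primitives

Let $\mathcal P$ be a finite set and $\mathcal D$ a normed space. For $p\in\mathcal P$, let $\mathcal X_p\subseteq\mathbb R^n$ be open and let $f_p:\mathcal X_p\times\mathcal D\to\mathcal X_p$ be continuous. A switching signal $\sigma:\mathbb Z_+\to\mathcal P$ gives the system
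$$x_{k+1}=f_{\sigma(k)}(x_k,d_k). \tag{1}$$
We write $f_p(x):=f_p(x,0)$. Throughout, we fix a compact *safe set* $\mathcal S\subset\bigcap_p\mathcal X_p$ and a nonempty compact *initial set* $\mathcal I$ in the interior of $\mathcal S$.

The following assumption describes a library of stable primitives. It is used only where stated.

**Assumption 1.** Each $f_p$ has a fixed point $x_p^*$ whose basin of attraction (BoA) contains $\mathcal S$. There are $\theta\in(0,1)$ and continuous, radially unbounded functions $Q_p:\mathbb R^n\to\mathbb R_+$, vanishing only at $x_p^*$, such that $Q_p(f_p(x))\le\theta Q_p(x)$ near $x_p^*$.

### B. Conditions for Safe Switching

Put $s_0:=0$. For $k\ge1$, put $s_k:=1$ if $\sigma(k)\ne\sigma(k-1)$, and $s_k:=0$ otherwise.

**Definition 1.** Let $N_0,N_{\rm a}>0$ and $a:=1/N_{\rm a}$. A signal is *admissible* for $(N_0,N_{\rm a})$ if, for every $\ell$, the sum of $s_k$ over any $\ell$ consecutive instants is at most $N_0+a\ell$.

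Equivalently, the *debt*
$$c_0:=0,\qquad c_{k+1}:=\max\{0,\;c_k+s_k-a\} \tag{2}$$
never exceeds $N_0$, because $c_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}(s_i-a)$. A finite admissible signal stays admissible if its last value is held forever.

**Definition 2.** For $r\ge0$, an *$r$-solution* under $\sigma$ is a sequence $x_0,\dots,x_m$ with $x_0\in\mathcal I$ such that
$$x_k\in\mathcal S\quad\text{and}\quad\|x_{k+1}-f_{\sigma(k)}(x_k)\|\le r\qquad\text{for }k<m.$$
The library is *$r$-safe* for $(N_0,N_{\rm a})$ if every $r$-solution under an admissible signal ends in $\mathcal S$. It is *robustly safe* if it is $r$-safe for some $r>0$.

**Remark 1.** By continuity and compactness of $\mathcal S$, for each $r>0$ there is a $\delta>0$ such that
$$\|f_p(x,d)-f_p(x)\|\le r\qquad\text{for all }p\in\mathcal P,\ x\in\mathcal S,\ \|d\|\le\delta. \tag{3}$$
Hence robust safety keeps the solutions of (1) from $\mathcal I$ in $\mathcal S$ for all small disturbances. Conversely, a test that ignores how the disturbance enters, as in [1], must cover the additive case, so it can succeed only for robustly safe libraries. Under Assumption 1, safety also ensures that the state converges to an equilibrium if switching and disturbances stop.

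For continuous functions $V_p:\mathbb R^n\to\mathbb R_+$, let $\mathcal M_p(v):=\{x\mid V_p(x)\le v\}$ and $\mathcal M(v):=\bigcup_p\mathcal M_p(v)$. Given $\kappa>0$ and $\mu\ge1$, we impose the following conditions for all $p,q\in\mathcal P$:
$$\mathcal I\subseteq\mathcal M_p(\kappa),\qquad \mathcal M_p(\mu^{N_0}\kappa)\subseteq\mathcal S, \tag{C1}$$
$$V_q(x)\le\mu\max\{V_p(x),\kappa\}\qquad\text{for }x\in\mathcal S. \tag{C2}$$
We require decay only on the set $\mathcal S\cap\mathcal M_p(\mu^{N_0+a}\kappa)$. The *nominal* decay condition is that, for some constant $0<\lambda<\mu^{-a}$ and all $x$ in this set,
$$V_p(f_p(x))\le\lambda V_p(x). \tag{C3}$$
The decay condition *with tolerance $r$* is that, for all $x$ in the same set,
$$V_p(y)\le\mu^{-a}\max\{V_p(x),\kappa\}\qquad\text{whenever }\|y-f_p(x)\|\le r. \tag{C4}$$
Both conditions involve only the unperturbed maps. The second one permits the critical rate $\mu^{-a}$.

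For comparison, we recall [1, Theorem 1]. There, the maps $f_p$ and the Lyapunov functions $V_p$ are locally Lipschitz, and $V_p\circ f_p\le\lambda V_p$ on a compact sublevel set $\mathcal B_p$ of $V_p$. For a chosen $\kappa_0>0$, let $\omega$ be the largest value of any $V_q$ on $\mathcal M(\kappa_0)$. Let $\mu\ge1$ be the largest value of any ratio $V_q/V_p$ on $\mathcal B_p\setminus\operatorname{int}\mathcal M_p(\kappa_0)$. Thus
$$V_q\le\max\{\mu V_p,\omega\}\quad\text{on }\mathcal B_p. \tag{4}$$
The hypothesis is that, for some $\epsilon\in(\lambda,1)$ and $\overline N_0>0$,
$$\mathcal M(\mu^{\overline N_0}\omega)\subset\bigcap_p\operatorname{int}\mathcal B_p,\qquad N_0\le\overline N_0,\qquad N_{\rm a}\ge\overline N_{\rm a}:=\frac{\ln\mu}{\ln(\epsilon/\lambda)}. \tag{5}$$
The conclusion is that, for small disturbances, solutions from $\bigcap_p\mathcal M_p(\omega)$ stay in $\mathcal M(\mu^{N_0}\omega+\alpha(\|d\|_\infty))\subset\bigcap_p\mathcal B_p$, where $\alpha\in\mathcal K_\infty$.

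**Remark 2.** Condition (5) forces every $V_p$ to decay at the common rate on the *whole* trapping set. This includes states at which the budget forbids a switch to primitive $p$. Conditions (C3) and (C4) drop that demand. Section IV-A shows how costly it can be.

### C. Necessity and Sufficiency of the Conditions

**Theorem 1.** *Let $N_0,N_{\rm a}>0$ and $r\ge0$.*

*(i) If (C1), (C2) and (C4) hold, then the library is $r$-safe for $(N_0,N_{\rm a})$. Every $r$-solution under an admissible signal stays in $\mathcal M(\mu^{N_0}\kappa)$.*

*(ii) If the library is $r'$-safe for $(N_0,N_{\rm a})$ for some $r'>r$, then for every $\mu>1$ there are globally Lipschitz functions $V_p$ that satisfy (C1), (C2) and (C4) with $\kappa=1$.*

*In particular, robust safety is equivalent to the feasibility of (C1), (C2) and (C4) for some $r>0$. In that case, the supremum of the feasible tolerances equals the supremum of the $r$ for which the library is $r$-safe.*

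**Corollary 1.** *Under the hypotheses of [1, Theorem 1], its conclusion holds with $\alpha$ replaced by zero. Specifically, let $\mathcal S=\bigcap_p\mathcal B_p$, and let $L$ be a Lipschitz constant of all $V_p$ on the closed unit neighborhood of $\mathcal S$. One may use any disturbance bound $\delta$ that satisfies (3) with*
$$r=\min\Big\{1,\ \frac{\lambda(1-\epsilon)\,\omega}{\epsilon L}\Big\}.$$

The next theorem describes the nominal test.

**Theorem 2.** *For $N_0,N_{\rm a}>0$, the following are equivalent.*

*(i) Conditions (C1), (C2) and (C3) hold for some continuous $V_p$ and some constants $\kappa,\mu,\lambda$.*

*(ii) The library is robustly safe for $(N_0,N_{\rm a}')$ for some $N_{\rm a}'<N_{\rm a}$.*

*If $N_{\rm a}$ is irrational, both are equivalent to robust safety for $(N_0,N_{\rm a})$.*

*Under Assumption 1, the functions in (i) can be chosen as $V_p=g_pQ_p$, where $g_p$ is an SoS polynomial bounded below by a positive constant. In particular, if the $Q_p$ are quadratic, the $V_p$ can be chosen as radially unbounded polynomials that are positive definite about $x_p^*$.*

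**Remark 3.** Fix $N_0$, and let $N_{\rm a}^*\in[0,\infty]$ be the infimum of the robustly safe average dwell times. By Theorem 2, the nominal test is feasible exactly when $N_{\rm a}>N_{\rm a}^*$. The only robustly safe value it can miss is $N_{\rm a}^*$, and this value can be robustly safe only if it is rational. Section IV-B shows that the exception occurs. Theorem 1 covers it.

### D. Continuous-Time Primitives

Consider $\dot x=f_{\sigma(t)}(x)+d(t)$, where each $f_p$ is locally Lipschitz on $\mathbb R^n$. A piecewise constant, right-continuous signal is admissible if every interval $[s,t)$ contains at most $N_0+a(t-s)$ switches. An $r$-solution is now a solution from $\mathcal I$ with $d$ measurable and $\|d\|_\infty\le r$. Robust safety means that, for some $r>0$, all $r$-solutions under admissible signals stay in $\mathcal S$.

**Theorem 3.** *Let $N_0\ge1$ and $N_{\rm a}>0$. The continuous-time library is robustly safe for $(N_0,N_{\rm a})$ if and only if there are smooth $V_p:\mathbb R^n\to\mathbb R_+$ and constants $\kappa>0$, $\mu>1$, $\gamma>(\ln\mu)/N_{\rm a}$ that satisfy (C1), (C2) and*
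$$\nabla V_p(x)\cdot f_p(x)\le-\gamma V_p(x)\qquad\text{whenever }\kappa\le V_p(x)\le\mu^{N_0}\kappa. \tag{6}$$

The proofs of Theorems 1–3 and Corollary 1 are given in the appendix.

## IV. Two Libraries that Separate the Conditions

We use two smooth functions on $\mathbb R$. The staircase $\phi$ is nondecreasing, and $\phi(t)=\max\{j,0\}$ whenever $j\in\mathbb Z$ and $|t-j|\le1/4$. The bump $\psi$ takes values in $[0,1]$, equals $1$ on $[-1/4,1/4]$, and vanishes outside $(-3/4,3/4)$. In both examples $\mathcal P=\{0,1\}$, and $\mathcal I$ consists of the two equilibria. The maps are constant near their equilibria, so we may take $Q_p(x)=\|x-x_p^*\|^2$.

### A. The Earlier Condition Can Lose an Arbitrary Factor

Fix an integer $T\ge1$. Let $\mathcal S=[-13/4,\,1/4]$ and
$$f_0(x)=-3+\psi(x+1)+4\phi(x),\qquad f_1(x)=\phi(x-1)+T\psi(x+2)-\psi(x+3).$$
The map $f_0$ sends $\mathcal S$ to $x_0^*=-3$ in two steps. It also fixes the point $1$, which therefore lies outside the BoA of $x_0^*$. The map $f_1$ takes values in $[-1,\infty)$, where it equals $\phi(x-1)$, so $x_1^*=0$ attracts all of $\mathbb R$. Thus Assumption 1 holds. Near the integers of $\mathcal S$, the maps take the following values.

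| $x$ within $1/4$ of | $-3$ | $-2$ | $-1$ | $0$ |
|---|---|---|---|---|
| $f_0(x)$ | $-3$ | $-3$ | $-2$ | $-3$ |
| $f_1(x)$ | $-1$ | $T$ | $0$ | $0$ |

By the table, a $1/4$-solution can leave $\mathcal S$ only if the signal contains the consecutive values $1,0,1$. This pattern is inadmissible when $N_0=1$ and $N_{\rm a}>2$. By Theorem 2, polynomial Lyapunov functions certify $(1,N_{\rm a})$ for every $N_{\rm a}>2$, whatever the value of $T$.

In contrast, *for any choice of $V_p$, $\mathcal B_p$, $\kappa_0$, $\epsilon$ and $\overline N_0$, a signal certified by [1, Theorem 1] has at most one switch in any $T+2$ consecutive instants.*

To prove this, we may assume that (5) permits a single switch. Then the signal $1,0,0,\dots$ is certified, so the points $-3,-1,-2$ of its solution from $x_0^*$ lie in $\mathcal B_0\cap\mathcal B_1$. Put $\rho:=\max\{1,\mu\lambda\}$. Decay and (4) give
$$V_1(-3)\le\omega,\qquad V_0(-1)\le\rho\,\omega,\qquad V_1(-2)\le\rho^2\omega.$$
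The set $\mathcal B_1$ is invariant under $f_1$, and $f_1^T(-2)=1$. Hence $V_1(1)\le\lambda^T\rho^2\omega$. Since $1\notin\mathcal B_0$, condition (5) forces $V_1(1)>\mu^{\overline N_0}\omega$. It follows that $\rho=\mu\lambda>1$ and $\mu^{2-\overline N_0}\lambda^{T+2}>1$. Taking logarithms,
$$\overline N_0+\frac{T+2}{\overline N_{\rm a}}<\overline N_0+(T+2)\frac{\ln(1/\lambda)}{\ln\mu}<2,$$
which proves the assertion.

### B. Every Rational Value Greater than One Can Be Exceptional

Let $N_0\ge1$ and $N_{\rm a}=u/v$, with integers $u>v\ge1$. On $\mathbb R^2$, define
$$f_p(y,z)=\Big(p,\ \phi\big(z+u(1-\psi(y-p))-v\big)\Big),$$
and let $\mathcal S=[-1,2]\times[-1,\,u(N_0+1)+1]$. Under $f_p$, every orbit reaches $x_p^*=(p,0)$ in finitely many steps.

Along a $1/4$-solution, $y_k$ is within $1/4$ of $\sigma(k-1)$ for $k\ge1$. By induction, $z_k$ is within $1/4$ of the integer $u\tilde c_k$. Here $\tilde c_k$ obeys (2), except that $s_0$ is replaced by $1$ if $y_0\ne\sigma(0)$. Since $c_k\le\tilde c_k\le c_k+1$, the library is $1/4$-safe for $(N_0,N_{\rm a})$.

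Now let $N_{\rm a}'<N_{\rm a}$ and $b:=\min\{1,1/N_{\rm a}'\}>a$. The signal with $s_k=\lfloor bk\rfloor-\lfloor b(k-1)\rfloor$ for $k\ge1$ is admissible for $(N_0,N_{\rm a}')$. Its debt (2), computed at the rate $a$, tends to infinity. So does $z_k$, even without disturbances. By Theorem 2, the nominal test is infeasible at $(N_0,N_{\rm a})$, although the test of Theorem 1 succeeds.

## V. Conclusion

For a finite library of continuous primitives, a compact safe set, and a compact initial set in its interior, one timer-free function per primitive characterizes robust safety under any prescribed average dwell-time constraint. Checking decay only along unperturbed transitions loses at most a rational endpoint in discrete time, and nothing in the continuous-time setting of Theorem 3. It remains to determine how the degree of a polynomial certificate must grow as $N_{\rm a}$ approaches $N_{\rm a}^*$.

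## Appendix

We first establish two lemmas. The first trades an arbitrarily small part of the tolerance for slack in the switching constraint.

**Lemma 1.** *Let $0\le r<r'$, and suppose that the library is $r'$-safe for $(N_0,1/a)$. There is an integer $\nu$ such that the library is $r$-safe for $(N_0',1/a')$ whenever $N_0'\ge N_0$, $a'\ge a$, and*

*(a) $\lfloor N_0'+a'\ell\rfloor=\lfloor N_0+a\ell\rfloor$ for $1\le\ell\le2\nu$;*

*(b) the interval $[a,a')$ contains no fraction with denominator at most $\nu$.*

*In particular, one can always take some $N_0'>N_0$ with $a'=a$. If $a$ is irrational, one can also take some $a'>a$.*

*Proof.* The last two statements follow from right-continuity of the floor function and discreteness of the fractions in (b).

Partition $\mathcal S$ into finitely many cells of diameter at most $r'-r$, and regard $\mathbb R^n\setminus\mathcal S$ as one more cell, called unsafe. Form a directed graph whose nodes are a root $o$ and the pairs $(p,A)$, where $p\in\mathcal P$ and $A$ is a cell. Let $\nu$ be the number of nodes.

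For $A\subseteq\mathcal S$, draw an edge from $(p,A)$ to $(q,A')$ if some $x\in A$ and $y\in A'$ satisfy $\|y-f_q(x)\|\le r$. Label it $1$ if $q\ne p$, and $0$ otherwise. Draw an edge with label $0$ from $o$ to $(q,A')$ if the same inequality holds for some $x\in\mathcal I$ and $y\in A'$.

Call a walk *admissible* if the labels of every subwalk of length $\ell$ sum to at most $N_0+a\ell$. Call it *relaxed-admissible* if they sum to at most $N_0'+a'\ell$.

*Claim 1: Every node reached from $o$ by a relaxed-admissible walk is also reached from $o$ by an admissible walk.*

The claim is proved at the end of the appendix. Suppose that the library is not $r$-safe for $(N_0',1/a')$. Then a relaxed-admissible walk leads from $o$ to a node with the unsafe cell. By Claim 1, so does an admissible walk.

Let $(x_k,y_k)$, $0\le k<m$, be pairs that witness the edges of this walk, and put $x_m:=y_{m-1}$. For $k<m-1$, the points $y_k$ and $x_{k+1}$ lie in the same cell of $\mathcal S$. Hence $x_0,\dots,x_m$ is an $r'$-solution under a signal admissible for $(N_0,1/a)$. It ends outside $\mathcal S$, a contradiction. ∎

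The second lemma constructs the functions. Taking an infimum over paths that lead to a state is in the spirit of the required supply of Willems [15]. Here the cost of a path is chosen so that bounding it enforces the dwell-time constraint.

**Lemma 2.** *Let $0\le r<r'$ and $\mu>1$, and suppose that the library is $r'$-safe for $(N_0',1/a')$. Put $H:=\mu^{N_0'+a'}$. There are globally Lipschitz functions $W_p:\mathbb R^n\to[0,H]$ such that, for all $p,q$,*

*(W1) $W_p\le1$ on $\mathcal I$, and $W_p=H$ outside $\mathcal S$;*

*(W2) $W_q\le\mu\max\{W_p,1\}$ on $\mathbb R^n$;*

*(W3) $W_p(y)\le\mu^{-a'}W_p(x)$ whenever $W_p(x)<H$ and $\|y-f_p(x)\|\le r$.*

*Proof.* Choose $h>0$ so small that the closed $h$-neighborhood of $\mathcal I$ lies in $\mathcal S$ and
$$h+\|f_p(x)-f_p(x')\|\le r'-r\qquad\text{for all $p$ and all $x,x'\in\mathcal S$ with }\|x-x'\|\le h. \tag{7}$$
Put $L:=H/h$. A *chain* is a finite sequence of triples $(p,x,v)\in\mathcal P\times\mathbb R^n\times[0,H]$. It starts with $x\in\mathcal I$ and $v=1$, and it proceeds by moves of three types:

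- a *shift* $(p,x,v)\to(p,\,y,\,v+L\|y-x\|)$, for any $y$;
- a *switch* $(p,x,v)\to(q,\,x,\,\mu\max\{v,1\})$, for any $q$;
- a *step* $(p,x,v)\to(p,\,y,\,\mu^{-a'}v)$, if $x\in\mathcal S$ and $\|y-f_p(x)\|\le r$.

A move is allowed only if the new value is at most $H$. Let $W_p(x)$ be the infimum of the values $v$ such that some chain ends at $(p,x,v)$. If there is no such chain, let $W_p(x):=H$.

Appending one move to a nearly optimal chain gives $W_p(y)\le W_p(x)+L\|y-x\|$, property (W2), and property (W3) for $x\in\mathcal S$. Indeed, each inequality is trivial if its right side is at least $H$, and otherwise the move is allowed. Clearly $W_p\le1$ on $\mathcal I$. It remains to prove that every chain ends in $\mathcal S$.

The value does not decrease between steps. Hence the shifts in any part of a chain without steps have total length at most $H/L=h$. In particular, a chain without steps ends in $\mathcal S$.

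Now consider a chain with $m\ge1$ steps, taken from the triples $(\sigma(k),x_k,v_k)$, $0\le k<m$. Let $x_m$ be its final point. Replace $x_0$ by the starting point of the chain. By (7), the resulting sequence $x_0,\dots,x_m$ is an $r'$-solution under $\sigma$.

To show that $\sigma$ is admissible, let $c_k$ be its debt (2) at the rate $a'$. We prove by induction that
$$\max\{v_k,1\}\ge\mu^{c_k+s_k},\qquad 0\le k<m. \tag{8}$$
This is clear for $k=0$. Suppose that it holds at $k$. Then $\max\{\mu^{-a'}v_k,1\}\ge\mu^{c_{k+1}}$. This is trivial if $c_{k+1}=0$; otherwise $c_k+s_k>0$, and (8) gives $v_k\ge\mu^{c_k+s_k}$. Until the next step, $\max\{v,1\}$ does not decrease, and it is multiplied by at least $\mu$ if $s_{k+1}=1$. This proves (8) at $k+1$.

Since $\max\{v_k,1\}\le H$, inequality (8) gives $c_k+s_k\le N_0'+a'$, and so $c_{k+1}\le N_0'$. Thus $\sigma$ is admissible for $(N_0',1/a')$, and $x_m\in\mathcal S$. ∎

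*Proof of Theorem 1.* (i) Consider an $r$-solution under an admissible signal, and put $\sigma(-1):=\sigma(0)$. We show that
$$V_{\sigma(k-1)}(x_k)\le\mu^{c_k}\kappa. \tag{9}$$
Since $c_k\le N_0$, this implies $x_k\in\mathcal M(\mu^{N_0}\kappa)\subseteq\mathcal S$. For $k=0$, (9) follows from (C1). If (9) holds at $k$, then (C2) gives $V_{\sigma(k)}(x_k)\le\mu^{c_k+s_k}\kappa$. Moreover, $c_k+s_k\le c_{k+1}+a\le N_0+a$. Hence (C4) applies and yields
$$V_{\sigma(k)}(x_{k+1})\le\mu^{c_k+s_k-a}\kappa\le\mu^{c_{k+1}}\kappa.$$

(ii) Choose $r''\in(r,r')$. By Lemma 1, the library is $r''$-safe for $(N_0',N_{\rm a})$ for some $N_0'>N_0$. Apply Lemma 2 with the tolerances $r<r''$ and with $a'=a$, and set $V_p:=W_p$. Since $\mu^{N_0+a}<H$, properties (W1)–(W3) give (C1), (C2) and (C4) with $\kappa=1$. ∎

*Proof of Corollary 1.* Take $\mathcal I=\bigcap_p\mathcal M_p(\omega)$ and $\kappa=\omega$. Then (5) gives (C1), and (4) gives (C2). Condition (5) also gives $\lambda/\epsilon\le\mu^{-a}$.

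Let $x\in\mathcal S\cap\mathcal M_p(\mu^{N_0+a}\omega)$. Then $V_p(f_p(x))\le\lambda V_p(x)\le\mu^{N_0}\omega$, so $f_p(x)\in\mathcal S$. For $\|y-f_p(x)\|\le r$, it follows that
$$V_p(y)\le\lambda V_p(x)+Lr\le(\lambda/\epsilon)\max\{V_p(x),\omega\}.$$
This proves (C4). Theorem 1(i) and (3) complete the proof. ∎

*Proof of Theorem 2.* Assume (i), and choose $\lambda_1\in(\lambda,\mu^{-a})$. The set
$$\mathcal E_p:=\{x\in\mathcal S\mid V_p(f_p(x))\ge\lambda_1\max\{V_p(x),\kappa\}\}$$
is compact, and (C3) shows that $V_p>\mu^{N_0+a}\kappa$ on it. Hence there is an $a'>a$ such that $\lambda_1<\mu^{-a'}$ and $V_p>\mu^{N_0+a'}\kappa$ on $\mathcal E_p$ for every $p$. By uniform continuity, there is an $r>0$ such that
$$V_p(y)\le V_p(f_p(x))+(\mu^{-a'}-\lambda_1)\kappa\qquad\text{for }x\in\mathcal S,\ \|y-f_p(x)\|\le r.$$
Thus (C4) holds with $a'$ in place of $a$, and Theorem 1(i) gives (ii).

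Assume (ii), so that the library is $r'$-safe for $(N_0,1/a')$ with some $r'>0$ and $a'>a$. Apply Lemma 2 with $N_0'=N_0$, $r=r'/2$, and any base $\mu_0>1$. Then $H=\mu_0^{N_0+a'}>\mu_0^{N_0+a}$. The functions $W_p$ therefore satisfy (C1)–(C3) with $\kappa=1$, $\mu=\mu_0$ and $\lambda=\lambda_0:=\mu_0^{-a'}$. This proves (i).

Statement (ii) always implies robust safety for $(N_0,N_{\rm a})$. For irrational $N_{\rm a}$, the converse follows from Lemma 1.

Finally, let (ii) and Assumption 1 hold. In the construction above, take $\mu_0$ so close to $1$ that $\lambda_0\ge\theta$. We turn $W_p$ into a function of the required form in four steps. Step 2 uses a standard converse Lyapunov construction (see [16]). Polynomial approximation of Lyapunov functions on bounded sets is used in [17].

*Step 1: $W_p$ vanishes near $x_p^*$.* Fix $x\in\mathcal I$. By (W1) and (W3), $W_p(f_p^k(x))\le\lambda_0^k$. Also $f_p^k(x)\to x_p^*$. If $\|y-x_p^*\|<r$, then (W3) gives $W_p(y)\le\lambda_0^{k+1}$ for all large $k$, so $W_p(y)=0$. In particular, $x_p^*$ lies in the interior of $\mathcal S$.

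*Step 2: positive definiteness.* On the BoA of $x_p^*$, define
$$U_p(x):=\sup_{k\ge0}\lambda_0^{-k}Q_p(f_p^k(x)).$$
A small sublevel set of $Q_p$ is invariant under $f_p$, and the terms of the supremum are nonincreasing once the orbit has entered it. The entry time is locally bounded. Hence $U_p$ is locally a maximum of finitely many continuous functions, and so it is continuous. Moreover, $U_p\ge Q_p$ with equality near $x_p^*$, and $U_p\circ f_p\le\lambda_0U_p$.

Extend $U_p|_{\mathcal S}$ to a bounded, continuous, nonnegative function on $\mathbb R^n$, still denoted $U_p$. Given $\zeta>0$, choose $\eta>0$ with $\eta U_p\le\zeta$, and put $Y_p:=W_p+\eta U_p$. The ratio $G_p:=Y_p/Q_p$ is positive away from $x_p^*$ and equals $\eta$ near $x_p^*$. It thus extends to a positive continuous function on $\mathbb R^n$.

*Step 3: approximation.* Choose $R$ such that $\|x\|<R$ on $\mathcal S$. By the Weierstrass theorem, there is a polynomial $P_p$ with $G_p\le P_p^2\le(1+\zeta/2)G_p$ for $\|x\|\le2R$. Put
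$$g_p(x):=P_p(x)^2+(\|x\|/R)^{2j},\qquad V_p:=g_pQ_p.$$
The polynomial $g_p$ is SoS and bounded below by a positive constant. As $j\to\infty$, its second term tends to zero uniformly on $\mathcal S$. For $\|x\|\ge2R$, that term is at least $4^j$, and $Q_p$ is bounded away from zero. Hence, for large $j$,
$$Y_p\le V_p\le(1+\zeta)Y_p\ \text{ on }\mathcal S,\qquad V_p\ge H\ \text{ outside }\mathcal S. \tag{10}$$

*Step 4: verification.* Set $\kappa:=(1+\zeta)^2$, $\mu:=\kappa\mu_0$ and $\lambda:=(1+\zeta)\lambda_0$. Take $\zeta$ so small that $\mu^{N_0+a}\kappa<H$ and $\lambda<\mu^{-a}$. By (10), we have $W_p\le V_p\le\kappa\max\{W_p,1\}$ on $\mathcal S$. Together with (10), (W1) and (W2), this gives (C1) and (C2).

Let $x\in\mathcal S\cap\mathcal M_p(\mu^{N_0+a}\kappa)$. Then $W_p(x)<H$, so $W_p(f_p(x))\le\lambda_0W_p(x)<H$, and hence $f_p(x)\in\mathcal S$. Therefore
$$V_p(f_p(x))\le(1+\zeta)Y_p(f_p(x))\le(1+\zeta)\lambda_0Y_p(x)\le\lambda V_p(x),$$
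which is (C3). ∎

*Proof of Theorem 3.* For sufficiency, let $c(t)$ start at zero, increase by one at each switch, and otherwise decrease at the rate $a$ while it is positive. Admissibility gives $c(t)\le N_0$. Choose $r>0$ such that $r\|\nabla V_p\|<(\gamma-a\ln\mu)\kappa$ on $\mathcal S$ for all $p$. Along an $r$-solution, put
$$D(t):=V_{\sigma(t)}(x(t))-\mu^{c(t)}\kappa.$$
By (C1), $D(0)\le0$, and $D(t)\le0$ implies $x(t)\in\mathcal S$. By (C2), switches preserve the inequality $D\le0$. Whenever $D(t)=0$, condition (6) applies, and the upper right derivative of $D$ is at most $-(\gamma-a\ln\mu)\kappa+r\|\nabla V_{\sigma(t)}(x(t))\|<0$. Hence $D\le0$ for all time.

For necessity, suppose that all $r$-solutions under admissible signals stay in $\mathcal S$, where $r>0$. After modifying the $f_p$ outside a neighborhood of $\mathcal S$, we may assume that they are bounded by $F$ and globally $\Lambda$-Lipschitz.

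*Step 1: distance from the boundary.* There is an $h_0>0$ such that $\mathcal S$ contains the closed $h_0$-ball about every point $x(t)$ of every $r/2$-solution under an admissible signal. For $t$ up to a small $t_0>0$, this holds because $\mathcal I$ lies in the interior of $\mathcal S$ and speeds are bounded. For $t>t_0$ and $\|w\|\le h_0$, the curve $\tau\mapsto x(\tau)+(\tau/t)w$ is an $r$-solution on $[0,t]$, provided that $h_0(\Lambda+1/t_0)\le r/2$.

*Step 2: slack.* Choose $\beta>1$ with $(1-1/\beta)F\le r/4$. A signal is admissible exactly when any $j$ consecutive switches span a time of at least $(j-N_0)/a$. Over the integers $j>N_0$, the difference $j-N_0$ is bounded away from zero. So there are $N_0'>N_0$ and $a'>a$ such that $\beta(j-N_0')/a'\ge(j-N_0)/a$ for all these $j$.

If $\sigma$ is admissible for $(N_0',1/a')$ and $x$ is an $r/4$-solution under $\sigma$, then $\sigma(t/\beta)$ is admissible for $(N_0,1/a)$ and $x(t/\beta)$ is an $r/2$-solution under it. The conclusion of Step 1 therefore holds for $x$.

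*Step 3: chains.* Put $H:=2^{N_0'}$, $\gamma_0:=a'\ln2$, $h:=\min\{h_0,\,r/(4\Lambda+4\gamma_0)\}$ and $L:=H/h$. Define chains and the functions $W_p$ as in Lemma 2, with base $2$. Replace the steps by the moves $(p,x,v)\to(p,\Phi_p^t(x),e^{-\gamma_0t}v)$, where $t>0$ and $\Phi_p$ is the flow of $f_p$.

If $j$ switch moves span a total flow time $t$, then the value after the last of them is at least $2^{j-a't}$. Hence $j\le N_0'+a't$, and the signal of every chain is admissible for $(N_0',1/a')$.

Let $x(t)$ be the path of a chain, with shifts by vectors $w_i$ at times $t_i$. Put $z(t):=\sum_{t_i\le t}e^{-\gamma_0(t-t_i)}w_i$. Every move preserves the inequality $L\|z\|\le v$, so $\|z\|\le h$. The curve $y:=x-z$ is continuous, starts in $\mathcal I$, and satisfies $\dot y=f_\sigma(y+z)+\gamma_0z$. It is thus an $r/4$-solution, and Step 2 gives $x=y+z\in\mathcal S$.

As in Lemma 2, the $W_p$ are $L$-Lipschitz and satisfy (W1) and (W2). They also satisfy $W_p(\Phi_p^t(x))\le e^{-\gamma_0t}W_p(x)$ when $W_p(x)<H$. By Rademacher's theorem, $\nabla W_p\cdot f_p\le-\gamma_0W_p$ almost everywhere on $\{W_p<H\}$.

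*Step 4: smoothing.* Let $V_p$ be the convolution of $W_p$ with a smooth probability density supported in the ball of radius $\zeta/L$. Then $|V_p-W_p|\le\zeta$. Set $\kappa:=1+\zeta$, $\mu:=2+3\zeta$ and $\gamma:=\gamma_0-\Lambda\zeta$. Take $\zeta>0$ so small that $\mu^{N_0}\kappa+2\zeta<H$ and $\gamma>a\ln\mu$.

Conditions (C1) and (C2) follow from (W1) and (W2). If $\kappa\le V_p(x)\le\mu^{N_0}\kappa$, then $W_p<H$ on the ball of radius $\zeta/L$ about $x$. Averaging over this ball gives
$$\nabla V_p(x)\cdot f_p(x)\le-\gamma_0V_p(x)+\Lambda\zeta\le-\gamma V_p(x),$$
which is (6). ∎

*Proof of Claim 1 in Lemma 1.* The argument repeats a cycle that lowers the debt, a device from the study of energy constraints with a weak upper bound [18].

For a walk $w$, let $E(w)$ be the sum of its labels minus $a$ times its length. Let $c(w)$ be the maximum of $E$ over all suffixes of $w$, including the empty one. Define $E'$ and $c'$ in the same way with $a'$. Concatenation obeys
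$$c(uw)=\max\{c(u)+E(w),\,c(w)\}, \tag{11}$$
and the same identity holds for $c'$ and $E'$. A walk is admissible exactly when $c\le N_0$ on all its prefixes, and relaxed-admissible exactly when $c'\le N_0'$ on all its prefixes. By (a), the two notions agree for walks of length at most $2\nu$.

Let $Z$ be the set of endpoints of admissible walks $w_0$ from $o$ with $c(w_0)=0$. In particular, $o\in Z$. By (11), such a walk followed by any admissible walk is admissible. It therefore suffices to prove the following statement.

*For each relaxed-admissible walk $w$ from $o$, there is an admissible path $\pi$ without repeated nodes that starts in $Z$, ends where $w$ ends, and satisfies $c'(\pi)\le c'(w)$.*

We use induction on the length of $w$. The empty walk is trivial. Let $w\xi$ be relaxed-admissible, where $\xi$ is an edge, and let $\pi$ be the path given for $w$. By (11),
$$c'(\pi\xi)\le c'(w\xi)\le N_0'.$$
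So $\pi\xi$ is relaxed-admissible. Its length is at most $\nu$, so it is admissible. If it has no repeated node, we are done.

Otherwise $\pi\xi=\pi_1C$, where $\pi_1$ has no repeated node and $C$ is a simple cycle. If $c'(\pi_1)\le c'(\pi_1C)$, then $\pi_1$ is the required path.

Suppose instead that $c'(\pi_1C)<c'(\pi_1)$. Then (11) gives $E'(C)<0$. The mean label of $C$ is thus a fraction smaller than $a'$ with denominator at most $\nu$. By (b), it is smaller than $a$, so $E(C)<0$.

For each prefix $C_0$ of $C$, identity (11) gives $c'(\pi_1CC_0)\le c'(\pi_1C_0)\le N_0'$. Hence $\pi_1CC$ is relaxed-admissible. Its length is at most $2\nu$, so it is admissible. It follows that $\pi_1C^j$ is admissible for every $j$. Indeed, deleting the complete copies of $C$ from a subwalk of $\pi_1C^j$ does not decrease $E$, and it leaves a subwalk of $\pi_1CC$.

Let $w_0$ be an admissible walk from $o$ to the start of $\pi_1$ with $c(w_0)=0$. Then $w_0\pi_1C^j$ is admissible for every $j$. If $c$ stayed positive throughout the repetitions of $C$, we would have $c(w_0\pi_1C^j)=c(w_0\pi_1)+jE(C)$, which is negative for large $j$. Hence some node of $C$ belongs to $Z$.

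Let $\pi_2$ be the suffix of $C$ that starts at this node, taken to be empty if the node is the endpoint of $C$. It is admissible and has no repeated node. Since it is a suffix of $\pi\xi$, it satisfies $c'(\pi_2)\le c'(\pi\xi)\le c'(w\xi)$. This completes the induction. ∎

## References

[1] S. Veer and I. Poulakakis, "Safe adaptive switching among dynamical movement primitives: Application to 3D limit-cycle walkers," arXiv:1810.00527, 2018.

[2] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[3] S. Veer and I. Poulakakis, "Ultimate boundedness for switched systems with multiple equilibria under disturbances," arXiv:1809.02750, 2018.

[4] K. S. Narkhede, M. S. Motahar, S. Veer, and I. Poulakakis, "Reactive gait composition with stability: Dynamic walking amidst static and moving obstacles," arXiv:2303.16165, 2023.

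[5] T. Alpcan and T. Başar, "A stability result for switched systems with multiple equilibria," *Dynamics of Continuous, Discrete and Impulsive Systems, Ser. A*, 2010.

[6] M. Baradaran and A. R. Teel, "Omega-limit sets and robust stability for switched systems with distinct equilibria," in *Proc. IFAC World Congress*, 2020.

[7] J. Piccini, E. August, S. Hafstein, and S. Andersen, "Sufficient stability conditions for a class of switched systems with multiple steady states," arXiv:2306.09757, 2023.

[8] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, 2005.

[9] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560, 2024.

[10] S. Ratschan, "Converse theorems for safety and barrier certificates," arXiv:1701.03948, 2017.

[11] J. Liu, "Converse barrier functions via Lyapunov functions," arXiv:2007.11086, 2020.

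[12] Y. Meng and J. Liu, "Lyapunov-barrier characterization of robust reach-avoid-stay specifications for hybrid systems," arXiv:2211.00814, 2022.

[13] N. Athanasopoulos, K. Smpoukis, and R. M. Jungers, "Safety and invariance for constrained switching systems," in *Proc. IEEE Conf. Decision and Control*, 2016.

[14] C. Cai, A. R. Teel, and R. Goebel, "Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets," *IEEE Trans. Automat. Control*, 2008.

[15] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, 1972.

[16] C. M. Kellett and A. R. Teel, "On the robustness of $\mathcal{KL}$-stability for difference inclusions: Smooth discrete-time Lyapunov functions," *SIAM J. Control Optim.*, 2005.

[17] M. M. Peet, "Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions," *IEEE Trans. Automat. Control*, 2009.

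[18] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, and J. Srba, "Infinite runs in weighted timed automata with energy constraints," in *Proc. FORMATS*, 2008.
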